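# EXACT REGULARITY CONDITIONS FOR PARTITION INVARIANCE OF NEURAL OPERATOR TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neural operator with patchwise latent tokens should approach the same prediction however its patches are refined. For the polynomial tokens of PINOT, this is known for $C^{K+2}$ fields, where $K$ is the polynomial degree, under a moment condition that suggests far more than $h^{-2K}$ random observations in a patch of scale $h$. We replace these hypotheses by necessary and sufficient conditions. On well-conditioned samples, uniform invariance holds exactly for $C^K$ inputs, and pointwise invariance holds exactly for inputs with Peano expansions of order $K$. With $N(h)$ random observations per patch, invariance in measure holds exactly when, almost everywhere, the normalized Taylor remainder truncated at height $N(h)$ tends to zero in the mean. This result covers discontinuous inputs, assumes no conditioning bound, and reaches the interpolation minimum $N=\binom{d+K}{d}$. The resulting classes shrink strictly as the order of growth of $N$ increases to $h^{-K}$, so denser sampling can destroy invariance. We also determine the exact Hölder rates and show that shocks do not degrade them on the remaining patches.

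## 1 INTRODUCTION

Neural operators are meant to act on functions, independently of how those functions are sampled (Kovachki et al., 2023). Models that compress observations into latent tokens introduce a second discretization, the partition into patches. PINOT (Anonymous, 2026) handles both by combining scale-normalized polynomial fits with measure-weighted attention. Its main theorem states that the predictions have a common limit along all admissible refinements.

That theorem assumes a $C^{K+2}$ lifted field, uniformly invertible Gram matrices, and empirical moment errors of size $o(h^K)$. Its authors observe that, for independent observations, the last condition suggests $n\gg h^{-2K}$ points per patch. The experiments motivating the model involve shocks and small numbers of points per patch, so the guarantee leaves important cases open.

Some regularity is unavoidable. Scale normalization divides the leading coefficients by $h^K$, and a single exceptional observation can then dominate a token. Existing continuum limits and stability bounds for attention (Calvello et al., 2025; Du & Chen, 2026; Furuya et al., 2026) do not determine when such tokens converge. Appendix B discusses these results and the relevant approximation theory.

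We determine exactly which inputs admit a partition-independent limit. There are three contributions.

- **A characterization of invariance.** We give necessary and sufficient conditions for deterministic samples and for every monotone, doubling random-sampling budget. The main step is an inverse estimate for least squares whose constants do not depend on the sample size.
- **The effect of the sampling budget.** We determine all inclusions between the classes for random sampling. The smallest possible sample gives the largest class.
- **Direct and inverse rate theorems.** We characterize the inputs with error $O(H^\nu)$, obtain nearly the same rate from a bounded number of random points per patch, and treat shocks.

## 2 METHODOLOGY

### 2.1 PROBLEM DEFINITION

Let $\Omega=[0,1]^d$, $K\ge1$, and $D=\dim\mathbb P_K=\binom{d+K}{d}$. The input $v:\Omega\to\mathbb R^{c_{\rm in}}$ is bounded and Borel. A *partition* $\mathcal P$ consists of finitely many cubes $P_i=r_i+h_i\widehat P$, where $\widehat P=[-1,1]^d$, with disjoint interiors and union $\Omega$. Put $\mu_i=|P_i|$ and $H=\max_i h_i$. Each $x$ is assigned an index $\iota(x)$ with $x\in P_{\iota(x)}$.

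Fix a basis $\psi=(\psi_\alpha)_{|\alpha|\le K}$ whose elements with $|\alpha|\le k$ span $\mathbb P_k$ for every $k\le K$. Each patch has its own sample $X_i\subset P_i$. For a sample $X$ with reference coordinates $\xi_1,\dots,\xi_n\in\widehat P$, write

$$G_X=\frac1n\sum_j\psi(\xi_j)\psi(\xi_j)^\top,\qquad \lambda(X)=\lambda_{\min}(G_X).$$

A *budget* is a nonincreasing function $N:(0,1]\to\{D,D+1,\dots\}$ with $N(h/2)\le C_NN(h)$. We consider two kinds of sequences of sampled partitions with $H\to0$.

- In a **stable refinement**, the samples are deterministic and $\lambda(X_i)\ge\gamma$, with $\gamma>0$ fixed along the sequence.
- In an **$N$-random refinement**, $X_i$ consists of $N(h_i)$ i.i.d. points. Their density relative to the uniform law on $P_i$ is at most $\Lambda$, with $\Lambda<\infty$ fixed along the sequence. The density may depend on the patch.

Every refinement admissible in the sense of Anonymous (2026) is stable. We say that fields $u_{\mathcal P}$ converge to $u$ *in measure* if $\mathbb E\int_\Omega\min\{1,|u_{\mathcal P}-u|\}\,dx\to0$.

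### 2.2 MODEL ARCHITECTURE

We use the architecture of Anonymous (2026). A smooth map produces the lifted field $L(x)=\mathrm{Lift}(x,v(x))$. Let $\Pi_X$ denote the ordinary least-squares fit in $\mathbb P_K$. The normalized coefficients $c_i$ and initial tokens are defined by

$$(\Pi_{X_i}L)(r_i+h_i\xi)=\sum_\alpha h_i^{|\alpha|}c_{i,\alpha}\psi_\alpha(\xi),\qquad z_i^{(0)}=\mathrm{Emb}(r_i,c_i).\tag{1}$$

Each of the $L_T$ layers has the form $z_i^{(k+1)}=F_k(z_i^{(k)},o_i^{(k)})$, where $o_i^{(k)}$ concatenates finitely many heads

$$\frac{\sum_j\mu_j e^{s(z_i^{(k)},z_j^{(k)})}V(z_j^{(k)})}{\sum_j\mu_j e^{s(z_i^{(k)},z_j^{(k)})}}.\tag{2}$$

The prediction at $x$, with $i=\iota(x)$, is

$$u_{\mathcal P}(x)=\mathrm{Proj}\Big(\sum_\alpha h_i^{|\alpha|}O_\alpha(z_i^{(L_T)})\,\psi_\alpha\big((x-r_i)/h_i\big)\Big).\tag{3}$$

A *model* is a fixed choice of these maps in which $\mathrm{Emb}$, $F_k$, $O_\alpha$ and $\mathrm{Proj}$ are Lipschitz on bounded sets, and the scores $s$ and values $V$ are bounded and Lipschitz. The last property follows from the RMS pre-normalization in PINOT's implementation. Its learned degree factors and coefficient skip connection can be absorbed into these maps.

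One simple model will serve as a test. The **probe** takes $L=v$, copies $c_i$ through the residual stream, and reads out its degree-$K$ block linearly through $O_0$, with all other $O_\alpha$ equal to zero. Its prediction is

$$u_{\mathcal P}(x)=\nabla^K\Pi_{X_{\iota(x)}}v,\tag{4}$$

where $\nabla^K$ lists the partial derivatives of order exactly $K$.

### 2.3 THEORETICAL ANALYSES

Let $U_h(x)=\Omega\cap(x+h\widehat P)$. The field $v$ has a *Peano expansion* at $x$ if there is a polynomial $T_x$ of degree at most $K$ such that

$$\sup_{U_h(x)}\frac{|v-T_x|}{h^K}\longrightarrow0\qquad(h\to0).\tag{5}$$

It has an *$N$-expansion* at $x$ if there is such a polynomial with

$$\frac1{|U_h(x)|}\int_{U_h(x)}\min\Big\{\frac{|v(y)-T_x(y)|}{h^K},\,N(h)\Big\}\,dy\longrightarrow0.\tag{6}$$

Let $\mathcal T_N^K$ be the class of bounded Borel fields with an $N$-expansion almost everywhere.

**Theorem 1 (Characterization of partition invariance).** *Fix a row of the table.*

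| | Refinements | Convergence | Condition on $v$ |
|---|---|---|---|
| I | stable | uniform | $v\in C^K(\Omega)$ |
| II | stable | at every point | Peano expansion at every point |
| III | stable | in measure | Peano expansion almost everywhere |
| IV | $N$-random | in measure | $v\in\mathcal T_N^K$ |

*The following are equivalent.*

*(a) The field $v$ satisfies the condition in that row.*

*(b) For every model, the predictions converge in the stated sense to one field along all the stated refinements.*

*(c) Statement (b) holds for the probe.*

*The limit is given by Eq. (11) in every row. In row IV, (a) also gives convergence for arbitrary sample sizes $D\le n_i\le N(h_i)$. If $N$ is bounded, it suffices to test (c) with uniform sampling in each patch.*

Row I gives the conclusion of Theorem 1 of Anonymous (2026) with two fewer derivatives and no moment or symmetry assumption, and shows that the regularity cannot be lowered further. Row IV applies with $D$ points per patch, below which the fit is not determined. For $M$ equal patches this means $DM$ observations, compared with the suggested regime of far more than $M^{1+2K/d}$.

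The two ends of the scale $\mathcal T_N^K$ are classical. For bounded $N$, Eq. (6) is approximate differentiability of order $K$. By Liu & Tai (1994), this holds almost everywhere exactly when, for each $\varepsilon>0$, the field agrees with a $C^K$ function outside a set of measure less than $\varepsilon$. For $N(h)\ge h^{-K}$, boundedness of $v$ lets us drop the truncation, and Eq. (6) becomes the $L^1$-differentiability of Calderón & Zygmund (1961). The next theorem describes the classes in between.

**Theorem 2 (Denser sampling requires more regularity).** *For budgets $N$ and $N'$,*

$$\mathcal T_N^K\subseteq\mathcal T_{N'}^K\quad\Longleftrightarrow\quad\min\{N'(h),h^{-K}\}=O(N(h))\ \text{ as }h\to0.$$

*When the inclusion fails, it fails for an indicator function.*

Thus the budgets $D\lceil h^{-t}\rceil$, $0\le t\le K$, give strictly decreasing classes. For every unbounded budget $N'$, there is a binary field on which all models are invariant with $D$ random points per patch, while the probe is not invariant with $N'(h)$ points.

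**Theorem 3 (Rates).** *Let $0<\nu\le1$. All bounds are for sufficiently small $H$.*

*(a) Every model has uniform error $O(H^\nu)$ along every stable refinement if and only if $v\in C^{K,\nu}(\Omega)$. If the probe has uniform error $o(H)$ along every stable refinement, then $v$ is a polynomial of degree at most $K$.*

*(b) Let $v\in C^{K,\nu}(\Omega)$ and $0<\nu'<\nu$. There is $n_0=n_0(d,K,\nu-\nu')$ with the following property. If each patch has at least $n_0$ i.i.d. points of density at most $\Lambda$, then every model has uniform error $O(H^{\nu'})$ with probability at least $1-H$.*

*(c) Let $\Gamma\subset\Omega$ be a closed set whose $t$-neighborhood has measure $O(t)$. Suppose the $C^{K,\nu}$ norms of $v$ on cubes disjoint from $\Gamma$ are uniformly bounded. Along stable refinements, every model has error $O(H^\nu)$ uniformly on the patches disjoint from $\Gamma$.*

Errors are measured from the limit in Theorem 1. The proofs are in Appendix C.

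## 3 EXAMPLES AND ANALYSES

### 3.1 Fields with Shocks

A bounded field that is $C^K$ outside a closed null set satisfies rows III and IV for every budget. This includes piecewise smooth flows with shocks.

Pre-normalization matters here. Take $d=K=1$ and $v=\mathbf 1_{(1/2,1]}$, use equal patches, and sample at $\xi=\pm\frac12$. Let $z$ be the fitted slope, and take the unbounded score $s(z,z')=z'$ with value $V(z')=\min\{1,|z'|\}$. With an even number of patches, all slopes vanish and the head returns $0$. With an odd number, the middle slope is $1/h$, and at every point the head returns

$$\frac{2he^{1/h}}{1-2h+2he^{1/h}}\longrightarrow1.$$

Without bounded scores, one jump can therefore destroy invariance on the whole domain.

### 3.2 Gaussian Inputs

The Burgers benchmark of Anonymous (2026) uses $K=3$ and the periodic prior $v\sim\mathcal N(0,625(-\Delta+25I)^{-2})$. For any $K\ge2$, such a field almost surely fails all four rows.

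To see this, put $Y_h(x)=h^{-2}(v(x+h)-2v(x)+v(x-h))$. This is a centered Gaussian variable with variance

$$\tau_h^2=\sum_{k\in\mathbb Z}\frac{625}{(4\pi^2k^2+25)^2}\Big(\frac{2\sin\pi kh}{h}\Big)^4,$$

which tends to infinity by Fatou's lemma. Hence $|\{x:|Y_h(x)|\le\sqrt{\tau_h}\}|\to0$ in expectation, and almost surely along a subsequence. Each row implies $v\in\mathcal T_D^K$, so that $v$ would agree with a $C^2$ function outside a set of measure $1/10$. Then $Y_h$ would be bounded, uniformly in $h$, on a set of measure at least $7/10-2h$, a contradiction.

This statement concerns the continuum prior. It does not conflict with experiments on a particular trained model at finite resolution.

## 4 CONCLUSION

Partition invariance of polynomial-token transformers is equivalent to a differentiability property of the input, and the sampling scheme determines which property it is. The converses concern the model class: an individual network, such as one that ignores its leading coefficients, can be invariant on more inputs. They also use general cube partitions and, for unbounded budgets, general bounded densities. We do not characterize invariance under dyadic partitions alone, or treat observation noise or ridge regularization.

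## A NOTATION

| Symbol | Meaning |
|---|---|
| $\langle t\rangle$ | $\min\{1,\lvert t\rvert\}$, a subadditive function |
| $m$ | Uniform probability measure on $\widehat P$ |
| $\operatorname{avg}_S f$ | Lebesgue average of $f$ over $S$ |
| $J^KT(x)$ | All derivatives of $T$ at $x$ of order at most $K$ |
| $h_Q$ | Half the side length of a cube $Q$ |
| $\mathcal Q(x)$ | Cubes in $\Omega$ with rational vertices and with $x$ in their interior relative to $\Omega$ |
| $c,C$ | Positive constants, independent of the partition and the sample sizes |

## B RELATED WORK

### B.1 Continuum Limits of Attention

Calvello et al. (2025) formulate attention on function spaces and estimate its discretization error. Du & Chen (2026) characterize measure weighting by invariance under token splitting, and bound the effect of changing the tokens. Furuya et al. (2026) use graph measures to treat long token sequences, reaching distributional inputs through regularization. Mis et al. (2026) give a representation theorem for discretization-stable networks. He (2026) deduces smoothness from convergence rates for a different family, the Kantorovich-kernel operators.

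### B.2 Local Polynomial Approximation

Error bounds from polynomial reproduction are standard (Levin, 1998), and limits of interpolants on coalescing nodes are studied by Bloom & Calvi (1997). Krieg et al. (2021) and Tapiro-Moshe et al. (2026) analyze local least squares on random points for Sobolev or smooth functions. In the inverse direction, Whitney (1934b) deduces smoothness from uniformly convergent difference quotients. Campanato (1964) and Brudnyi (1971) describe smoothness through local approximation errors. Cuenya & Ferreyra (2015) relate best local approximation to $L^p$-differentiability and to a weaker pointwise condition.

### B.3 Relation to the Present Results

The forward implication in row I is a standard application of polynomial reproduction. For smooth fields, the removal of the moment condition can also be extracted from Remark 4 of Anonymous (2026). Our principal contributions are row IV, the converses, and Theorem 2. In the converses, only the leading coefficients of finite-sample fits are assumed to converge, and no bound on the approximation error is given.

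Three devices in the proofs come from earlier work. Fitting by making groupwise residual medians vanish goes back to Brown & Mood (1951). Telescoping polynomials across scales is Campanato's argument. Our use of variable patch sizes to obtain almost-everywhere convergence parallels the stopping-time principle of Austin et al. (1974).

## C THEORETICAL ANALYSIS

We analyze the encoder, then the processor and decoder, and then the inverse problem for the encoder. Statements about fits are proved for scalar fields and applied to each channel.

### C.1 Setting and Classical Tools

We use the Vitali covering theorem, the approximate continuity of measurable functions almost everywhere, and the following two results.

**Remez inequality** (Brudnyi & Ganzburg, 1973). If $W\subset\mathbb R^n$ is a convex body, $S\subset W$ has positive measure, and $p$ has degree at most $k$, then

$$\sup_W|p|\le(4n|W|/|S|)^k\sup_S|p|.\tag{7}$$

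**Whitney's extension theorem** (Whitney, 1934a). Suppose polynomials $T_x\in\mathbb P_K$, indexed by a compact set, satisfy $\partial^\beta(T_x-T_y)(y)=o(|x-y|^{K-|\beta|})$ uniformly for $|\beta|\le K$. Then $x\mapsto T_x(x)$ is the restriction of a $C^K$ function.

A Peano expansion is an $N$-expansion for every $N$. The polynomial in Eq. (6) is unique and independent of $N$. Indeed, the difference of two candidates is $o(h^K)$ on half of $U_h(x)$. By Eq. (7) it is $o(h^K)$ on all of $U_h(x)$, so it vanishes.

Expansions pass from $v$ to $L$. Since $v$ and $T_x$ are bounded on $\Omega$,

$$|L(y)-\mathrm{Lift}(y,T_x(y))|\le C_x|v(y)-T_x(y)|,$$

and we may take the Taylor polynomial at $x$ of the smooth function $y\mapsto\mathrm{Lift}(y,T_x(y))$. Smooth lifts also preserve $C^K$ and $C^{K,\nu}$ regularity.

### C.2 Scale-Normalized Coefficients

Write $\xi^\beta/\beta!=\sum_{|\alpha|\le|\beta|}b_{\alpha\beta}\psi_\alpha(\xi)$. Let $B$ be the invertible block-diagonal matrix formed by the entries with $|\alpha|=|\beta|$.

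**Lemma 4 (Coefficient error).** *Let $Q=r+h\widehat P\subset\Omega$, and let $c_Q$ be the normalized coefficients of a fit to $f$ on $X=(x_j)_{j\le n}\subset Q$, with $\lambda(X)>0$. For every $x\in Q$ and $T\in\mathbb P_K$,*

$$|c_Q-BJ^KT(x)|\le Ch|J^KT(x)|+\frac{C}{\lambda(X)}\cdot\frac1n\sum_j\frac{|f(x_j)-T(x_j)|}{h^K}.\tag{8}$$

*Proof.* Least squares reproduces $T$, whose normalized coefficient of index $\alpha$ is

$$\sum_{|\beta|\ge|\alpha|}b_{\alpha\beta}h^{|\beta|-|\alpha|}\partial^\beta T(r).$$

Since $|J^KT(r)-J^KT(x)|\le Ch|J^KT(x)|$, this gives the first term. The unnormalized coefficients of the fit to $f-T$ are $G_X^{-1}n^{-1}\sum_j\psi(\xi_j)(f-T)(x_j)$. Normalization multiplies them by at most $h^{-K}$. □

**Lemma 5 (Random Gram matrices).** *Let $X$ consist of $n\ge D$ i.i.d. points of density at most $\Lambda$ relative to $m$. With $\kappa=1/(8KD^2)$ and a constant $C_\Lambda$ independent of $n$,*

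$$\Pr(\lambda(X)<t)\le(C_\Lambda t)^{\kappa n}\qquad(t>0).\tag{9}$$

*Proof.* First let $n=D$. The determinant $\Delta=\det[\psi_\alpha(\xi_j)]$ is a nonzero polynomial of degree at most $KD$ on $\widehat P^D$. The eigenvalues of $G_X$ are bounded above, so $\lambda(X)\ge c\Delta^2$. Applying Eq. (7) to a sublevel set of $|\Delta|$ gives

$$\pi(t):=\Pr(\lambda(X)<t)\le C\Lambda^Dt^{1/(2KD)}.$$

For general $n$, form $b=\lfloor n/D\rfloor\ge n/(2D)$ disjoint blocks of $D$ points. If at least half have least eigenvalue at least $4t$, then $\lambda(X)\ge(D/n)(b/2)4t\ge t$. By independence, the complementary event has probability at most

$$2^b\pi(4t)^{b/2}\le(C_\Lambda t)^{b/(4KD)}.$$

This proves Eq. (9) when $C_\Lambda t\le1$. Otherwise the bound is trivial. □

### C.3 Measure-Weighted Attention and Decoding

For a measurable token field $z$, define

$$\mathcal A[z](x)=\frac{\int_\Omega e^{s(z(x),z(y))}V(z(y))\,dy}{\int_\Omega e^{s(z(x),z(y))}\,dy}.\tag{10}$$

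On the step function $z(x)=z_{\iota(x)}$, this is exactly Eq. (2). Given a measurable field $c_*$, start from $z_*^{(0)}(x)=\mathrm{Emb}(x,c_*(x))$, apply the layers with the heads (10), and set

$$u_*(x)=\mathrm{Proj}\big(O_0(z_*^{(L_T)}(x))\,\psi_0\big).\tag{11}$$

In Theorems 1 and 3 we take $c_*(x)=BJ^KT_x(x)$, where $T_x$ is the expansion of $L$ at $x$.

**Proposition 6 (Propagation of errors).** *Put $e(x)=h_{\iota(x)}+|c_{\iota(x)}-c_*(x)|$.*

*(i) If $e(x)\to0$ in probability for almost every $x$, then $u_{\mathcal P}(x)\to u_*(x)$ in probability at every $x$ where $e(x)\to0$ in probability.*

*(ii) If $c_*$ is bounded, then at every $x$ with $e(x)\le1$,*

$$|u_{\mathcal P}(x)-u_*(x)|\le C\Big(e(x)+\int_\Omega\langle e\rangle\Big).$$

*Proof.* The functions $e^sV$ and $e^s$ are bounded and Lipschitz, and $e^s$ is bounded away from zero. Therefore

$$|\mathcal A[z](x)-\mathcal A[z'](x)|\le C\Big(\langle z(x)-z'(x)\rangle+\int_\Omega\langle z-z'\rangle\Big).\tag{12}$$

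Let $\delta_k(x)=|z^{(k)}_{\iota(x)}-z_*^{(k)}(x)|$.

For (i), continuity of $\mathrm{Emb}$ gives $\delta_0(x)\to0$ in probability at the stated points. If this holds for $\delta_k$, then $\mathbb E\int\langle\delta_k\rangle\to0$ by bounded convergence. Equation (12) and continuity of $F_k$ then give it for $\delta_{k+1}$. In Eq. (3), every term with $\alpha\ne0$ carries a factor $h_i$, so the conclusion follows.

For (ii), all head outputs are bounded. On $\{e\le1\}$, both token fields consequently stay in a fixed bounded set. There we have $\delta_0\le Ce$ and $\delta_{k+1}\le C(\delta_k+\int\langle\delta_k\rangle)$. The set $\{e>1\}$ has measure at most $\int\langle e\rangle$. Induction gives $\delta_k\le C(e+\int\langle e\rangle)$ on $\{e\le1\}$. The decoder adds an error of at most $Ch_{\iota(x)}$. □

### C.4 An Inverse Estimate for Least Squares

The next lemma recovers the approximation error from the leading coefficients alone. It is also where the sample size becomes the truncation height in Eq. (6).

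**Lemma 7 (Inverse estimate, uniform in the sample size).** *There are positive constants $\gamma_0,\Lambda_0,\delta_0,C$, depending only on $d$, $K$ and the basis, with the following properties. Let $g$ be bounded and Borel on $\widehat P$, and let $0<\delta\le\delta_0$.*

*(i) If $|\nabla^K\Pi_Xg|\le\delta$ for every $D$-point sample with $\lambda(X)\ge\gamma_0$, then $\sup_{\widehat P}|g-q|\le C\delta$ for some $q\in\mathbb P_{K-1}$.*

*(ii) Fix $n\ge D$. If $\mathbb E\langle\nabla^K\Pi_Xg\rangle\le\delta$ for every i.i.d. $n$-point sample of density at most $\Lambda_0$, then for some $q\in\mathbb P_{K-1}$,*

$$\int_{\widehat P}\min\{|g-q|,n\}\,dm\le C\delta.$$

*Proof.* Fix $y\in\widehat P$. In Steps 1–4 we approximate $g$ near $y$, with constants that may depend on $y$ but not on $g$ or $n$. We take $\delta$ small whenever needed.

**Step 1: nodes.** Let $\ell(p)=\partial_1^Kp$, a nonzero linear functional on $\mathbb P_K$. We choose interpolation nodes $y_1=y,y_2,\dots,y_D\in\widehat P$ whose Lagrange polynomials $\phi_k$ all satisfy $\ell(\phi_k)\ne0$.

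It suffices that the $D$ nodes be unisolvent for $\mathbb P_K$ and that every $D-1$ of them be unisolvent for $\ker\ell$. Each requirement is the nonvanishing of a determinant that is polynomial in $(y_2,\dots,y_D)$. On either space, point evaluations span the dual. Evaluation at $y$ is nonzero, because both spaces contain the constants, so it can be completed to a basis by other evaluations. Thus none of the determinants vanishes identically, and a generic choice works. Put $\sigma_k=\operatorname{sign}\ell(\phi_k)$.

**Step 2: weights of fixed sign.** For any sample with invertible Gram matrix,

$$\ell(\Pi_Xf)=\frac1n\sum_jw_X(\xi_j)f(\xi_j),\qquad w_X(\xi)=\ell(\psi)^\top G_X^{-1}\psi(\xi).\tag{13}$$

For a probability vector $\theta$ with all $\theta_k\ge1/(2D)$, set $G_\theta=\sum_k\theta_k\psi(y_k)\psi(y_k)^\top$. These matrices are uniformly positive definite. Moreover, $G_\theta^{-1}\psi(y_k)$ is the coefficient vector of $\phi_k/\theta_k$, so

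$$\ell(\psi)^\top G_\theta^{-1}\psi(y_k)=\ell(\phi_k)/\theta_k.$$

Take disjoint, relatively open neighborhoods $S_k\subset\widehat P$ of the nodes. Call a sample *balanced* if it lies in $\bigcup_kS_k$ and has at least $n/(2D)$ points in each $S_k$. Its Gram matrix differs from some $G_\theta$ by at most $C\max_k\operatorname{diam}S_k$. For small enough neighborhoods, every balanced sample of every size therefore satisfies

$$\lambda(X)\ge c,\qquad \sigma_kw_X\ge c\ \text{ on }S_k.\tag{14}$$

We also require $\sum_l|\phi_l-\mathbf 1_{l=k}|\le\frac12$ on $S_k$.

**Step 3: the deterministic estimate.** In case (i), let $p$ interpolate $g$ at the nodes. For $\xi\in S_1$, the sample $X=(\xi,y_2,\dots,y_D)$ is balanced, and

$$\ell(\Pi_Xg)-\ell(p)=D^{-1}w_X(\xi)\,(g-p)(\xi).$$

Provided $\gamma_0\le c$, the hypothesis and Eq. (14) give

$$|\nabla^Kp|\le\delta,\qquad\sup_{S_1}|g-p|\le C\delta.\tag{15}$$

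**Step 4: the random estimate.** Let $\operatorname{med}_k f$ be the least median of $f$ under the uniform law on $S_k$. It is monotone and commutes with adding constants, so it is 1-Lipschitz in the supremum norm. Hence

$$t\longmapsto\Big(\operatorname{med}_k\Big[g-\sum_lt_l(\phi_l-\mathbf 1_{l=k})\Big]\Big)_{k\le D}$$

is a contraction of $\mathbb R^D$ in the maximum norm. Let $t$ be its fixed point and put $p=\sum_lt_l\phi_l$. Then $\operatorname{med}_k(g-p)=0$ for every $k$. Consequently, both sets

$$S_k^\pm=\{\xi\in S_k:\ \pm\sigma_k(g-p)(\xi)\ge0\}$$

have measure at least $m(S_k)/2$.

Let $\rho^\pm$ be the equal mixture of the uniform laws on $S_1^\pm,\dots,S_D^\pm$. Their densities are at most $2/\min_km(S_k)$, and we require $\Lambda_0$ to exceed this number. An $n$-point sample from either law is balanced with probability at least some $\pi_0=\pi_0(D)>0$. Indeed, this multinomial probability is positive for each $n\ge D$ and tends to one.

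Put $Z=n^{-1}\sum_j|g-p|(\xi_j)$. On a balanced sample from $\rho^\pm$, Eqs. (13) and (14), applied to $g-p$, give

$$\pm\big(\ell(\Pi_Xg)-\ell(p)\big)\ge cZ\ge0.\tag{16}$$

Choose the sign for which $\pm\ell(p)\ge0$. Then $|\ell(\Pi_Xg)|\ge|\ell(p)|$ with probability at least $\pi_0$. The hypothesis gives $\pi_0\langle\ell(p)\rangle\le\delta$, so $|\ell(p)|\le C\delta$. Using Eq. (16) again, now for both signs, we obtain

$$\mathbb E[\langle Z\rangle\mid X\text{ balanced}]\le C\delta.\tag{17}$$

Condition further on which $S_k$ contains each sample point. At least $n/(2D)$ of the points are then independent and uniform on $S_1^\pm$. Let $Y$ be the value of $|g-p|$ at one such point. The inequalities $\frac12\min\{1,a\}\le1-e^{-a}\le\min\{1,a\}$, for $a\ge0$, yield

$$\mathbb E[\langle Z\rangle\mid X\text{ balanced}]\ \ge\ 1-\big(\mathbb Ee^{-Y/n}\big)^{n/(2D)}\ \ge\ 1-\exp\Big(-\frac{\mathbb E\min\{Y,n\}}{4D}\Big).$$

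Thus $\mathbb E\min\{Y,n\}\le C\delta$ for both signs. On balanced samples we also have $|\nabla^Kp|\le|\nabla^K\Pi_Xg|+CZ$, because $\lambda(X)\ge c$. The hypothesis and Eq. (17) then give $\langle\nabla^Kp\rangle\le C\delta$. Since $S_1=S_1^+\cup S_1^-$, we conclude that

$$|\nabla^Kp|\le C\delta,\qquad\int_{S_1}\min\{|g-p|,n\}\,dm\le C\delta.\tag{18}$$

**Step 5: gluing.** The neighborhoods $S_1=S_1(y)$ do not depend on $g$ or $n$. Choose finitely many that cover $\widehat P$. This fixes $\gamma_0$ and $\Lambda_0$ and makes all the preceding constants uniform.

If two of the chosen sets meet, their intersection has positive measure. By Eq. (15), or by Eq. (18) and Markov's inequality, both associated polynomials are within $C\delta$ of $g$ on half of that intersection. Here we take $\delta_0$ so small that $C\delta\le1\le n$. By Eq. (7), the two polynomials differ by at most $C\delta$ on $\widehat P$.

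Since $\widehat P$ is connected, all the polynomials are within $C\delta$ of any one of them. That polynomial therefore satisfies the required error bound on $\widehat P$. Deleting its degree-$K$ part changes it by at most $C\delta$ and produces $q$. □

### C.5 From Leading Coefficients to Expansions

For a cube $Q$ and a vector $a$, define the defect

$$\operatorname{def}(Q,a)=\sup\mathbb E\langle\nabla^K\Pi_Xv-a\rangle.$$

In the *stable case*, the supremum is over $D$-point samples in $Q$ with $\lambda(X)\ge\gamma_0$. In the *random case*, it is over i.i.d. samples of size $N(h_Q)$ and density at most $\Lambda_0$.

**Lemma 8 (Recovery of the expansion).** *Let $\omega$ be nondecreasing with $\omega(0+)=0$. Suppose $\operatorname{def}(Q,a)\le\omega(h_Q)$ for all $Q\in\mathcal Q(x)$. Then $v$ has a Peano expansion at $x$ in the stable case, and an $N$-expansion in the random case. The quantity in Eq. (5), respectively Eq. (6), is at most $C\omega(4h)$ for small $h$. Neither $C$ nor the threshold for $h$ depends on $x$ or $a$.*

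*Proof.* Choose $p\in\mathbb P_K$ with $\nabla^Kp=a$, and write $\omega_k=\omega(2^{-k})$. For large $k$, choose $Q_k\in\mathcal Q(x)$ of scale $2^{-k}$ containing $U_{2^{-k-1}}(x)$. Apply Lemma 7 to $2^{kK}(v-p)$ in the reference coordinates of $Q_k$. We obtain $q_k\in\mathbb P_{K-1}$ with

$$\operatorname{avg}_{Q_k}\min\{2^{kK}|v-p-q_k|,\,N(2^{-k})\}\le C\omega_k\tag{19}$$

in the random case, and $\sup_{Q_k}2^{kK}|v-p-q_k|\le C\omega_k$ in the stable case.

The intersection $Q_k\cap Q_{k+1}$ occupies at least a fixed fraction of each cube. Markov's inequality and Eq. (7) give $\sup_{Q_k}|q_k-q_{k+1}|\le C\omega_k2^{-kK}$. By scaling and equivalence of norms on $\mathbb P_{K-1}$,

$$|\partial^\beta(q_k-q_{k+1})(x)|\le C\omega_k2^{-k(K-|\beta|)}\qquad(|\beta|\le K-1).$$

These bounds are geometrically summable. Hence $q_k\to q$ in $\mathbb P_{K-1}$, and $\sup_{Q_k}|q_k-q|\le C\omega_k2^{-kK}$. We may therefore replace $q_k$ by $q$ in Eq. (19) and in its stable counterpart.

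Put $T_x=p+q$. If $2^{-k-2}<h\le2^{-k-1}$, then $U_h(x)\subset Q_k$, the two sets have comparable measure, and $N(h)\le C_N^2N(2^{-k})$. The claimed bound follows. □

### C.6 Proofs of Theorems 1–3

*Proof of Theorem 1.* The implication (b) ⇒ (c) is immediate.

**(a) ⇒ (b).** Let $x$ be a point where $L$ has the relevant expansion $T_x$, and put $c_*(x)=BJ^KT_x(x)$. The patch $Q=P_{\iota(x)}$, of scale $h$, lies in $U_{2h}(x)$. For stable refinements, Eq. (8) gives $e(x)\to0$. If $L\in C^K$, Taylor's theorem makes this convergence uniform, and $c_*$ is bounded.

For random refinements, let $D\le n\le N(h)$ and $Y_j=h^{-K}|L-T_x|(x_j)$. Since $\langle n^{-1}\sum_jY_j\rangle\le n^{-1}\sum_j\min\{Y_j,n\}$,

$$\mathbb E\Big\langle\frac1n\sum_jY_j\Big\rangle\le\Lambda\operatorname{avg}_Q\min\Big\{\frac{|L-T_x|}{h^K},N(h)\Big\}\longrightarrow0.$$

The limit follows from Eq. (6) at scale $2h$ and the doubling of $N$. By Lemma 5, $1/\lambda(X)$ is bounded in probability, uniformly in $n$. Equation (8) gives $e(x)\to0$ in probability.

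In all cases $c_*$ is measurable: componentwise, $\arctan c_*(x)$ is the almost-everywhere limit of the step functions $\mathbb E\arctan c_{\iota(x)}$. Proposition 6(ii) now proves row I. Proposition 6(i) proves row II and, with bounded convergence, rows III and IV.

**(c) ⇒ (a).** Let $a(x)$ be the limit of the probe. Any finite family of disjoint rational cubes in $\Omega$ of scale at most $\eta$ extends to a partition with $H\le\eta$: fill the complement with cells of a fine grid having a common denominator. We equip the added cells with a fixed reference sample satisfying $\lambda\ge\gamma_0$, or with uniform random samples in row IV.

*Rows I and II.* In row I, put

$$\omega(\eta)=\sup\Big\{\sup_x\langle u_{\mathcal P}(x)-a(x)\rangle:\ H\le\eta,\ \min_i\lambda(X_i)\ge\gamma_0\Big\}.\tag{20}$$

Convergence along every stable refinement implies $\omega(0+)=0$. Completing a single cube to a partition shows that $\operatorname{def}(Q,a(x))\le\omega(h_Q)$ for $Q\in\mathcal Q(x)$. Lemma 8 gives Eq. (5) uniformly in $x$. In particular, $T_x(x)=v(x)$.

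For $h=|x-y|_\infty$ we have $U_h(y)\subset U_{2h}(x)$, so $T_x-T_y=o(h^K)$ uniformly on $U_h(y)$. Equivalence of polynomial norms gives the hypothesis of Whitney's theorem, and $v\in C^K(\Omega)$.

In row II, define $\omega$ separately at each $x$ and apply Lemma 8.

*Rows III and IV.* By Lemma 8, it suffices to show that, for almost every $x$,

$$\operatorname{def}(Q,a(x))\to0\qquad(Q\in\mathcal Q(x),\ h_Q\to0).$$

Suppose not. Then there are $\varepsilon>0$ and a set $W$ of outer measure $w>0$ such that each $x\in W$ has arbitrarily small cubes $Q\in\mathcal Q(x)$ with defect greater than $2\varepsilon$. After removing a null set, $a$ is approximately continuous at every point of $W$. The sufficiently small such cubes then satisfy $\operatorname{avg}_Q\langle a-a(x)\rangle<\varepsilon$. Each of them therefore has a permitted sample, or sampling law, with

$$\mathbb E\int_Q\langle\nabla^K\Pi_Xv-a(y)\rangle\,dy>\varepsilon|Q|.$$

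For every $\eta>0$, those cubes of scale at most $\eta$ form a Vitali cover of $W$. Select finitely many disjoint ones with total measure at least $w/2$, and complete them to a partition. The probe then has $\mathbb E\int\langle u_{\mathcal P}-a\rangle\ge\varepsilon w/2$. Letting $\eta\to0$ contradicts (c).

Finally, suppose $N$ is bounded. The joint density of each patch's sample is at most $\Lambda^{\sup N}$ times the uniform one. The probe's error is a sum of single-patch expectations, so convergence under uniform sampling implies (c). □

*Remark 9 (Scope of row I).* Lemma 4 and Proposition 6 use no property of cubes beyond boundedness of the reference patch. The forward implication in row I therefore holds on the general partitions of Anonymous (2026), whenever $L$ is $C^K$ near $\overline\Omega$. It also holds without pre-normalization. Heads are convex combinations of values, so bounded initial tokens remain bounded, and $s$ and $V$ can be truncated outside the relevant set.

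*Proof of Theorem 2.* Put $\bar N(h)=\min\{N'(h),h^{-K}\}$. Since $v-T_x$ is bounded,

$$\min\{h^{-K}|v-T_x|,N'(h)\}\le C_x\min\{h^{-K}|v-T_x|,\bar N(h)\}.$$

Thus $\bar N=O(N)$ implies the inclusion.

Suppose instead that $\limsup_{h\to0}\bar N(h)/N(h)=\infty$. For fixed $k$, doubling gives $N(h/k^2)\le C_kN(h)$. For each $k\ge2$ we can therefore choose $t_k\le2^{-k}$ such that $\eta_k=1/\bar N(t_k)$ satisfies

$$k^2\eta_kN(t_k/k^2)\le2^{-k}.\tag{21}$$

Define

$$A_k=\bigcup_{j\in\mathbb Z}(jt_k,\,jt_k+\eta_kt_k),\qquad A=\bigcup_{k\ge2}A_k,\qquad v(x)=\mathbf 1_A(x_1).$$

We have $|A\cap[0,1]|\le\sum_k2\eta_k<1$. If $x_1\in A$, then $v$ is constant near $x$.

Almost every $x_1\in[0,1]\setminus A$ has positive distance from each $A_k$. By the Borel–Cantelli lemma, it also has distance greater than $t_k/k^2$ from $A_k$ for all large $k$. Fix such a point. For small $h$, the interval $I=[x_1-h,x_1+h]$ can meet $A_k$ only if $h>t_k/k^2$ and $k\ge k(h)$, where $k(h)\to\infty$ as $h\to0$. For these $k$,

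$$|A_k\cap I|\le(2h+2t_k)\eta_k\le4k^2\eta_kh,\qquad N(h)\le N(t_k/k^2).$$

By Eq. (21), the quantity in Eq. (6) with $T_x=0$ is at most $C\sum_{k\ge k(h)}2^{-k}\to0$. Hence $v\in\mathcal T_N^K$.

At the same points, uniqueness forces any $N'$-expansion to have $T_x=0$. But at $h=t_k$, the field equals one on at least a fraction $\eta_k/2$ of $U_h(x)$. The quantity in Eq. (6) for $N'$ is then at least $\eta_k\bar N(t_k)/2=1/2$. These points have positive measure, so $v\notin\mathcal T_{N'}^K$. □

*Proof of Theorem 3.* (a) If $v\in C^{K,\nu}$, Taylor's theorem and Eq. (8) give

$$e(x)\le Ch_i^\nu\big(1+\lambda(X_i)^{-1}\big),\qquad i=\iota(x).\tag{22}$$

Proposition 6(ii) gives the rate.

Conversely, suppose the probe has error $O(H^\nu)$ along every stable refinement. By Theorem 1, $v\in C^K$, and the limit of the probe is $\nabla^Kv$. The function in Eq. (20) satisfies $\omega(\eta)=O(\eta^\nu)$, since otherwise we could select a refinement violating the rate. Any two close points $x\ne y$ lie in the relative interior of a rational cube of scale at most $|x-y|_\infty$. The probe is constant there, so

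$$|\nabla^Kv(x)-\nabla^Kv(y)|\le2\omega(|x-y|_\infty).$$

Thus $v\in C^{K,\nu}$. If the error is always $o(H)$, the same argument gives $\omega(\eta)=o(\eta)$. Then $\nabla^Kv$ is constant.

(b) Put $\varepsilon=\nu-\nu'$ and $n_0=\lceil(d+1)/(\kappa\varepsilon)\rceil\ge D$. By Lemma 5,

$$\Pr\big(\lambda(X_i)<h_i^\varepsilon/C_\Lambda\text{ for some }i\big)\le\sum_ih_i^{d+1}\le H.$$

Outside this event, Eq. (22) gives $\sup e\le CH^{\nu'}$. Apply Proposition 6(ii).

(c) The field $c_*$ is bounded outside the null set $\Gamma$, and Eq. (22) holds on every patch disjoint from $\Gamma$. The remaining patches have total measure $O(H)$. Therefore $\int\langle e\rangle=O(H^\nu+H)=O(H^\nu)$, and Proposition 6(ii) completes the proof. □
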